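\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithmic,algorithm}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ab}{\bm A}
\newcommand{\Db}{\bm D}
\newcommand{\Kb}{\bm K}
\newcommand{\Wb}{\bm W}
\newcommand{\xb}{\bm x}
\newcommand{\yb}{\bm y}
\newcommand{\zb}{\bm z}
\newcommand{\tb}{\bm t}
\newcommand{\ub}{\bm u}
\newcommand{\bb}{\bm b}
\newcommand{\cb}{\bm c}
\newcommand{\eb}{\bm e}
\newcommand{\chib}{\bm\chi}
\newcommand{\TC}{\mathcal T}
\newcommand{\dist}{\mathsf{dist}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Nearly Tight Memory Bounds for Matrix-free Total Variation Image Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the working memory needed to reconstruct an image of $n$ voxels in dimension $d\ge3$ from $m\ge3$ measurements by least squares with anisotropic total variation regularization. We consider deterministic matrix-free methods that may iterate without limit, but must write out their image using $O(n)$ column reads in a data-independent order. For data whose word length is a sufficiently large multiple of $\log^2n$, we show that the optimal worst-case memory is $m+n^{d/(d+1)}$ up to polylogarithmic factors. In 3D this is $m+n^{3/4}$. The lower bound holds even if a 10\% error in the image is allowed. The upper bound comes from a dual method that never stores the image. With exact denoising on small tiles, it reaches a cost error of $O(1/k)$ using $O(k)$ forward and back projections.
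\end{abstract}

\section{Introduction}
Memory often decides which algorithm can be used for a large image reconstruction problem. The primal-dual algorithm of Chambolle and Pock (PDCP) \cite{cp} keeps one dual variable per finite difference, or thirteen per voxel when all 26 neighbors are penalized. Ongie, Murthy, Balzano and Fessler \cite{ongie} eliminated these variables by means of a Frank-Wolfe step. Their algorithm (PDFW) keeps two or three arrays the size of the image and two the size of the data. It is natural to ask how much further the memory can be reduced, and whether the size of the image is a floor.

This paper answers the question for total variation (TV) on a grid in dimension $d\ge3$, with the system matrix treated as a black box. The image need not be stored: $O(m+n^{d/(d+1)})$ words suffice. Our main result is that this is nearly optimal among deterministic methods that write out their image with $O(n)$ column reads in a data-independent order, whatever they do beforehand. The term $n^{d/(d+1)}$ is already needed for three measurements. It is polynomially larger than a cross-section of the volume, which has $n^{(d-1)/d}$ voxels.

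The algorithm combines known tools. Dual variables on subdomain interfaces appear in decomposition methods for graph cuts \cite{sk} and TV \cite{lpp}. Streaming cut algorithms \cite{sh} load one region at a time, but write its state back to disk, and we count such storage as memory. Recovering a large primal solution from a small dual one is the idea behind storage-optimal semidefinite programming \cite{ding}. Our rate uses smoothing \cite{nesterov} and accumulative regularization \cite{az,loz}.

We know of no earlier memory lower bound for this reconstruction problem. The closest results concern resolvent splittings \cite{ryu}, first-order oracles for general convex functions \cite{mssv}, and minimum cuts of general graphs in a stream \cite{ack}. The last of these, like ours, uses pointer chasing \cite{nw}. In our setting the graph is a fixed grid, the method chooses the reading order, and its initial state may depend on the entire instance. Direct product theorems for pointer chasing \cite{jpy} bound the total number of rounds, whereas here each chain has its own schedule of rounds. We prove the version we need in Section~\ref{sec:pc}. We also borrow the simulation of monotone circuits by cuts \cite{gss}, the counting of alternations in a fixed reading order \cite{am}, and the random coloring of time segments \cite{bjs}.

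\section{Problem Formulation}\label{sec:model}
Let the voxels be $\{0,\dots,w-1\}^d$, with $w\ge2$ and $n=w^d$. We consider
\begin{equation}\label{eq:primal}
\min_{\xb\in\R^n}\;F(\xb):=\tfrac12\|\Ab\xb-\bb\|^2+\lambda\|\Db\xb\|_1,
\end{equation}
where $\Ab\in\R^{m\times n}$, $m\le n$ and $\lambda>0$. Statistical weights are absorbed into $\Ab$ and $\bb$. The matrix $\Db\in\R^{N\times n}$ has a row $x_u-x_v$ for each pair in a fixed set $\mathcal E$. This set contains all pairs of axis neighbors, and only pairs with $\|u-v\|_\infty=1$. Both the 6-neighbor and the 26-neighbor penalties in 3D are covered. We write $F^*$ for the optimal value. Logarithms are base 2, and implied constants depend only on $d$.

An instance has \emph{word length} $\omega$ if $\lambda$ and the entries of $\Ab$ and $\bb$ are integer multiples of $2^{-\omega}$ of magnitude at most $2^\omega$. An image $\xb$ is \emph{acceptable} if
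\[
\|\xb-\xb'\|\le\tfrac1{10}\|\xb'\|\ \text{ for some $\xb'$ with }F(\xb')\le F^*+2^{-\omega}.
\]
Thus every image within 10\% of a minimizer is acceptable.

A matrix-free method does not store $\Ab$. It \emph{reads} one column at a time, as a voxel-driven projector does, so a back projection costs $n$ reads. A \emph{method with memory $S\ge1$ and readout cost $r\ge1$}, where $r$ is an integer, has two stages.
\begin{enumerate}
\item \emph{Iteration.} An arbitrary function of the instance produces a state of $S$ bits. The state includes whatever is retained of $\bb$.
\item \emph{Readout.} The method follows a list of at most $rn$ column reads, which may contain repetitions and does not depend on the instance. At each step, an arbitrary function of the step number, the state and the column gives the next $S$-bit state and writes any number of voxel values to a write-only output. Every voxel is written exactly once.
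\end{enumerate}
The method may depend on $n,m,\omega$ and $\Db$. Any algorithm that holds its iterate in memory, including PDFW and PDCP, fits this model with a trivial readout.

\section{Reconstruction Without Storing the Image}\label{sec:upper}
\subsection{Interface dual problem}
Divide the grid into tiles of side at most $s=\lceil n^{1/(d+1)}\rceil$ by equally spaced cuts. Let $\Db_\Gamma$ contain the $N_\Gamma=O(n/s)$ differences between tiles, and let $\Db_I$ contain the rest. Put $\Kb=[\Ab^T~\Db_\Gamma^T]^T$. Then $F(\xb)=G(\Kb\xb)+\lambda\|\Db_I\xb\|_1$, where the conjugate of $G$ at $\ub=(\tb,\yb)$ is
\[
G^*(\ub)=\tfrac12\|\tb\|^2+\langle\tb,\bb\rangle\quad\text{if }\|\yb\|_\infty\le\lambda,
\]
and $+\infty$ otherwise. For $\mu>0$ define
\begin{equation}\label{eq:xu}
\xb(\ub)=\argmin_{\xb}\;\lambda\|\Db_I\xb\|_1+\langle\Kb^T\ub,\xb\rangle+\tfrac\mu2\|\xb\|^2,
\end{equation}
and let $-\psi(\ub)$ be the minimum value. The dual of minimizing $F+\frac\mu2\|\cdot\|^2$ is to minimize $\Phi=\psi+G^*$.

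Fix $L\ge\|\Kb\|$. The map $\xb(\cdot)$ is $(L/\mu)$-Lipschitz, so $\nabla\psi(\ub)=-\Kb\xb(\ub)$ is Lipschitz with constant $L_\mu=L^2/\mu$. Hence the proximal gradient map
\[
\TC\ub=\mathsf{prox}_{G^*/L_\mu}\big(\ub-\nabla\psi(\ub)/L_\mu\big)
\]
is nonexpansive. A minimizer $\ub^*$ of $\Phi$ has $\tb^*=\Ab\xb(\ub^*)-\bb$, and $F(\xb(\ub^*))\le F(0)$. Therefore
\[
\|\ub^*\|\le U:=(\|\bb\|^2+\lambda^2N_\Gamma)^{1/2}.
\]

Problem \eqref{eq:xu} separates into one TV denoising problem per tile, which can be solved exactly by maximum flows \cite{cd}. A \emph{pass} computes $\nabla\psi(\ub)$ one tile at a time. It back projects $\ub$ onto the tile, denoises, adds the forward projection of the result to a running sum, and discards the tile. Writing the tiles out instead produces $\xb(\ub)$ with $n$ reads.

\subsection{Algorithm summary and convergence}
We cannot average images that we do not store. Algorithm~\ref{alg} instead makes a dual subgradient small, which controls the cost of a single image. Its FISTA steps \cite{bt} treat $\psi$ as the smooth term. The added quadratics sum to one quadratic, which goes into the proximal step.

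\begin{algorithm}
\caption{Tiled dual reconstruction}\label{alg}
\begin{algorithmic}
\STATE Choose $k=2^J$. Set $\mu=L/k$, $\ub_0=0$, $\Phi_0=\Phi$.
\FOR{$j=1,\dots,J$}
\STATE $\Phi_j=\Phi_{j-1}+\frac{\nu_j}2\|\cdot-\ub_{j-1}\|^2$, where $\nu_j=4^{j-J}L_\mu$
\STATE $\ub_j=$ result of $16\cdot2^{J-j}$ FISTA steps on $\Phi_j$ from $\ub_{j-1}$
\ENDFOR
\STATE Write out $\xb(\TC\ub_J)$, one tile at a time.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:rate}
In exact arithmetic with exact tile solves, Algorithm~\ref{alg} stores $O(m+n^{d/(d+1)})$ numbers and makes at most $16k$ passes. For any minimizer $\xb^*$ of \eqref{eq:primal}, its output satisfies
\[
F(\xb)-F^*\le\frac Lk\Big(\tfrac12\|\xb^*\|^2+72U^2\Big)+\frac{648L^2U^2}{k^2}.
\]
\end{thm}
\begin{proof}
The algorithm keeps a fixed number of arrays of size $m+N_\Gamma$, and $O(s^d)$ numbers for one tile.

Let $\ub_j^*$ minimize $\Phi_j$. Comparing $\Phi_j$ at $\ub_j^*$ and $\ub_{j-1}^*$ gives $\|\ub_j^*-\ub_{j-1}\|\le\|\ub_{j-1}^*-\ub_{j-1}\|$. After $i$ steps, FISTA has cost error at most $2L_\mu\|\ub_j^*-\ub_{j-1}\|^2/i^2$ \cite{bt}. Since $\Phi_j$ is $\nu_j$-strongly convex, $\|\ub_j-\ub_j^*\|\le\frac18\|\ub_j^*-\ub_{j-1}\|$. By induction $\|\ub_j-\ub_j^*\|\le8^{-j}U$, and the triangle inequality gives $\|\ub_J^*-\ub_{j-1}\|\le2\cdot8^{1-j}U$.

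The vector $\sum_j\nu_j(\ub_{j-1}-\ub_J^*)$ lies in $\partial\Phi(\ub_J^*)$ and has norm at most $16L_\mu U/k^2$. Thus $\|\ub_J^*-\TC\ub_J^*\|\le16U/k^2$, and so $\|\ub_J-\TC\ub_J\|\le18U/k^2$. For $\ub=\TC\ub_J$, the vector
\[
\eb=L_\mu(\ub_J-\ub)+\nabla\psi(\ub)-\nabla\psi(\ub_J)
\]
lies in $\partial\Phi(\ub)$ and has norm at most $36LU/k$.

With $\xb=\xb(\ub)$, this says that $\ub\in\partial G(\Kb\xb+\eb)$. Add the corresponding subgradient inequality at $\Kb\xb^*$ to the comparison of $\xb$ with $\xb^*$ in \eqref{eq:xu}. We obtain
\begin{align*}
F(\xb)-F^*&\le\tfrac\mu2\|\xb^*\|^2+G(\Kb\xb)-G(\Kb\xb+\eb)+\langle\ub,\eb\rangle\\
&\le\tfrac\mu2\|\xb^*\|^2+\tfrac12\|\eb\|^2+2\lambda\sqrt{N_\Gamma}\,\|\eb\|.\qedhere
\end{align*}
\end{proof}

For comparison with the lower bound, we also count bits.

\begin{thm}\label{thm:bits}
There is a method with readout cost $1$ and memory $O((m+n^{d/(d+1)})(\omega+\log n))$ that returns $\xb$ with $F(\xb)\le F^*+2^{-\omega}$ on every instance of word length $\omega$. Its iteration stage also runs within this memory.
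\end{thm}
\begin{proof}
Put $\kappa=\omega+\log n$. Some minimizer has $\|\xb^*\|\le2^{O(\kappa)}$. Indeed, $\lambda\|\Db\xb^*\|_1\le F(0)$ bounds its oscillation. If $\Ab\bm1=0$ we may take its mean to be zero. Otherwise $\|\Ab\bm1\|\ge2^{-\omega}$, and $\|\Ab\xb^*\|\le2\|\bb\|$ bounds its mean. Hence a choice $\mu=2^{-O(\kappa)}$ gives $F(\xb(\ub^*))\le F^*+2^{-\omega-1}$ and $\|\xb(\ub^*)\|\le\|\xb^*\|$.

Use the unaccelerated iteration $\ub^{(k)}=\TC^k0$. Strong convexity in \eqref{eq:xu} and the proximal gradient bound \cite{bt} give
\[
\tfrac\mu2\|\xb(\ub^{(k)})-\xb(\ub^*)\|^2\le\Phi(\ub^{(k)})-\Phi(\ub^*)\le L_\mu U^2/(2k).
\]
Since $\TC$ is nonexpansive, an error of $\delta$ in each step changes $\ub^{(k)}$ by at most $k\delta$. The map $\xb(\cdot)$, and $F$ near $\xb(\ub^*)$, are $2^{O(\kappa)}$-Lipschitz. So $k$ and $1/\delta$ of size $2^{O(\kappa)}$ suffice, and words of $O(\kappa)$ bits are enough. Each tile problem is solved to the required accuracy by the same iteration on its own dual, which has $O(s^d)$ variables.
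\end{proof}

\subsection{Memory comparison}
Table~\ref{tab} compares these bounds with the counts in \cite{ongie}. The saving is asymptotic and requires $m\ll n$. The CT example of \cite{ongie} has $m\approx0.29n$, and we claim no practical gain there. A pass also costs more arithmetic than a PDFW iteration, because of the tile solves.

\begin{table}[t]
\centering
\begin{tabular}{l|l}
method & memory\\\hline
PDCP \cite{cp} & $2n+N+2m$ words\\\hline
PDFW \cite{ongie}, no over-relaxation & $2n+2m$ words\\\hline
Algorithm~\ref{alg} & $O(m+n^{3/4})$ words\\\hline
lower bound, fixed readout cost & $\Omega(m+n^{3/4}/\log^{O(1)}n)$ bits\\\hline
\end{tabular}
\vspace{1em}
\caption{Memory for problem \eqref{eq:primal} in 3D.}\label{tab}
\end{table}

\section{Memory Lower Bound}
\begin{thm}\label{thm:lower}
For every $d\ge3$ there is a constant $C$ with the following property. Let $3\le m\le n$ and $\omega\ge Cr^2\log^2n$. If a method with memory $S$ and readout cost $r$ returns an acceptable image on every instance of word length $\omega$, then
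\[
S\ge\max\Big\{\frac mC,\ \frac{n^{d/(d+1)}}{(2^r\log n)^C}\Big\}.
\]
\end{thm}

To prove the second bound we pack about $n/M$ thin tubes of length about $M$ into the grid. In each tube the solution of \eqref{eq:primal} computes one bit, by chasing pointers through tables stored in $\Ab$. A method can remember these bits from its iteration stage, which takes about $n/M$ bits. Or it can compute them during readout, which we show takes about $M^d$ bits. The two costs balance at $M=n^{1/(d+1)}$. Throughout, $\lambda=1$.

\subsection{Circuits as reconstruction problems}
A \emph{circuit} is a partition of the voxels into \emph{nodes}, each connected through axis neighbors. Each node $\nu$ has a marked voxel $v(\nu)$. Two nodes \emph{touch} if a pair in $\mathcal E$ joins them. The \emph{ground} and the \emph{supply} are nodes of depth $0$, with values $0$ and $1$. Every other node has a depth in $\{1,\dots,\Delta\}$ and a nonempty set of \emph{inputs}, which touch it and have smaller depth. It is a \emph{min} or a \emph{max} node, and its value $\chi_\nu$ is the minimum or maximum of the values of its inputs. These values form a binary image $\chib$.

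We require an orientation of all touching pairs of nodes such that $\nu\to\nu'$ implies $\chi_\nu\le\chi_{\nu'}$. Min nodes must point to their inputs, and max nodes must be pointed to by theirs. This orients every pair of $\mathcal E$ that joins two different nodes. Let $c^0_v$ be the in-degree minus the out-degree of voxel $v$.

Let $\epsilon=2^{-\lceil\log4n\rceil}$, and put $s_\nu=1$ for min nodes and $s_\nu=-1$ for max nodes. Obtain $\cb$ from $\cb^0$ by adding $s_\nu\epsilon^{\mathrm{depth}(\nu)}$ at $v(\nu)$ for each such node. With $v_0,v_1$ the marked voxels of the ground and the supply, define
\begin{equation}\label{eq:inst}
\Ab\xb=\big(\eta\langle\cb,\xb\rangle,\ x_{v_0}/\eta,\ x_{v_1}/\eta\big),\quad\bb=(1/\eta,\,0,\,1/\eta).
\end{equation}

\begin{lem}\label{lem:circuit}
There is a power of two $\eta$, depending only on $n,d,\Delta$, such that the following holds when $\omega$ exceeds a sufficiently large multiple of $\Delta\log n$. The instance \eqref{eq:inst} has word length $\omega$, and every acceptable image satisfies $\|\xb-\chib\|\le\|\chib\|/8$.
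\end{lem}
\begin{proof}
Let $E(\xb)=\|\Db\xb\|_1-\langle\cb,\xb\rangle$ and
\begin{align*}
P&=\|\Db\xb\|_1-\langle\cb^0,\xb\rangle\\
&=\sum_{\text{pairs within a node}}|x_u-x_v|+2\sum_{u\to v}(x_u-x_v)_+.
\end{align*}
This vanishes at $\chib$. Summing along simple paths shows that $|x_u-x_{v(\nu)}|\le P$ for $u\in\nu$, and that $x_{v(\nu)}\le x_{v(\nu')}+P$ when $\nu\to\nu'$.

Put $e_\nu=s_\nu(\chi_\nu-x_{v(\nu)})$, taking $s_\nu=1$ for the ground and supply. Let $e_0=|x_{v_0}|+|x_{v_1}-1|$ and $\Sigma=\sum\epsilon^{\mathrm{depth}(\nu)}|e_\nu|$, where sums run over nodes of positive depth. Each such node has an input $\nu'$ of the same value, so $e_\nu\ge-P-|e_{\nu'}|$. It follows that $e_\nu\ge|e_\nu|-2P-2|e_{\nu'}|$. Inputs have smaller depth and $2n\epsilon\le\frac12$, so
\[
E(\xb)-E(\chib)=P+\sum\epsilon^{\mathrm{depth}(\nu)}e_\nu\ge\tfrac12(P+\Sigma-e_0).
\]
Also $\|\xb-\chib\|_\infty\le\epsilon^{-\Delta}(P+\Sigma+e_0)$. Hence
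\[
E(\xb)-E(\chib)\ge\tfrac12\epsilon^\Delta\|\xb-\chib\|_\infty-e_0.
\]
Up to a constant, $F$ equals $E+\frac{\eta^2}2\langle\cb,\xb\rangle^2+\frac1{2\eta^2}(x_{v_0}^2+(x_{v_1}-1)^2)$. Using $z^2/(2\eta^2)-|z|\ge-\eta^2/2$, we get
\[
F(\xb)-F(\chib)\ge\tfrac12\epsilon^\Delta\|\xb-\chib\|_\infty-\eta^2\big(1+\tfrac12\langle\cb,\chib\rangle^2\big).
\]
Here $|\langle\cb,\chib\rangle|\le3^dn$. So for a suitable $\eta=2^{-O(\Delta\log n)}$, every $\xb'$ with $F(\xb')\le F^*+2^{-\omega}$ has $\|\xb'-\chib\|\le1/100$. The claim follows because $\|\chib\|\ge1$.
\end{proof}

\subsection{Pointer chasing with advice}\label{sec:pc}
Let $a=2^\beta$ and identify $[a]$ with $\{0,1\}^\beta$. A \emph{chain} consists of a start $p_0\in[a]$ and tables $f_1,\dots,f_\ell:[a]\to[a]$. Its pointers are $p_k=f_k(p_{k-1})$, and its \emph{answer} is the first bit of $p_\ell$. We regard $p_0$ as a table $f_0$ with one entry. Take $Q$ independent, uniformly random chains. The bits of all odd tables form the \emph{side} $X$, and those of all even tables form the side $Y$.

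A \emph{reader} begins with an $S$-bit state that is an arbitrary function of $(X,Y)$. It then goes through $T=2^{h-1}$ \emph{windows}. In each window it sees its state and a fixed set of bits, all from one side. From these it computes a new $S$-bit state and guesses the answers of some chains. Each chain is guessed exactly once. A \emph{schedule} is a division of the windows into consecutive intervals $J_1,\dots,J_\ell$, each dyadic or empty.

\begin{lem}\label{lem:pc}
Suppose that each bit is seen in at most $\rho$ windows. Suppose also that each chain has a schedule such that, for every $k\ge1$, no bit of its table $f_k$ is seen during $J_k$. Then the expected fraction of wrong guesses is at least
\[
\frac12-5\sqrt{\frac{h\ell S}Q}-\sqrt{\frac{(\rho+3)h\ell H}{aQ}},
\]
where $H=(T+1)S+Q((\ell+1)\beta+h)$.
\end{lem}
\begin{proof}
\emph{The transcript.} Form a sequence $\Pi$ of items $\pi_t$, in time order. The first item is the initial state. Each window contributes its final state and its guesses. In addition, each chain \emph{announces} $p_0$ before the first window, and $p_k$ at the right end of its interval $J_k$. Announcements at the same window boundary are ordered by $k$, and then by chain. We also say that $f_k$ is announced when $p_k$ is. The entropy of $\Pi$ is at most $H$.

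Each item after the first is a function of the earlier items and of one fixed side. Let $\iota_t$ be its mutual information with the opposite side, given $\Pi_{<t}$. By the chain rule,
\[
I(X;Y\mid\Pi_{<t})=\iota_t+I(X;Y\mid\Pi_{\le t}).
\]
Given the initial state, $X$ and $Y$ have mutual information at most $S$. Therefore
\begin{equation}\label{eq:tele}
\textstyle\sum_t\iota_t\le S.
\end{equation}

\emph{Three information bounds.} Identify an empty interval with the boundary at which it sits. For an interval $J$, let $\bar J$ be the set of items from its windows and from all their boundaries, both ends included. For empty $J$, it is the set of items at that boundary. An item belongs to $\bar J$ for at most $2h+1\le3h$ dyadic or empty intervals $J$.

Fix a table $f=f_k$ of some chain, with $k\ge1$, and let $J=J_k$. Let $\Pi^-$ and $\Pi^+$ be the transcripts just before $p_{k-1}$ and $p_k$ are announced. Let $Z_f$ consist of the bits on the side of $f$ that are seen during $J$, or that belong to a table announced in $\bar J$ before $f$. Three properties follow.
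\begin{itemize}
\item $Z_f$ contains no bit of $f$, by the hypothesis.
\item Every item on the side of $f$ strictly between the two announcements is a function of $Z_f$ and earlier items.
\item If $f'$ has the same side and interval as $f$ and is announced later, then $Z_{f'}\supseteq Z_f\cup f$.
\end{itemize}
Define
\begin{align*}
I_1(f)&=I(p_{k-1};\text{side of }f\mid\Pi^-),\\
I_2(f)&=I(f;\Pi^+\mid\Pi^-,p_{k-1},Z_f),\\
I_3(f)&=I(f;\Pi\mid Z_f).
\end{align*}
We claim that, summed over all $Q\ell$ such tables,
\begin{equation}\label{eq:three}
\textstyle\sum I_1\le S,\quad\sum I_2\le3hS,\quad\sum I_3\le(\rho+3)hH.
\end{equation}
The first bound follows from \eqref{eq:tele}, since $p_{k-1}$ is announced by the side opposite to $f$.

For the second, expand $I_2(f)$ as the sum of $I(f;\pi_t\mid\Pi_{<t},Z_f)$ over the items between the two announcements. Only items from the opposite side contribute. Fix such an item and sum over the tables with a given interval. By the nesting property and the chain rule, the result is at most $\iota_t$. At most $3h$ intervals are relevant to each item, so \eqref{eq:tele} gives the bound.

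For the third, fix an interval $J$ and a side. Let $Z$ be the set of bits on that side that are seen during $J$ or belong to a table announced in $\bar J$. By nesting, the sum of $I_3(f)$ over tables with this interval and side is at most $I(Z;\Pi)$. Every bit lies in at most $(\rho+3)h$ of the sets $Z$. The bits are independent, so Shearer's inequality \cite{cgfs} gives $\sum_ZI(Z;\Pi)\le(\rho+3)h\,I(X,Y;\Pi)$. This proves \eqref{eq:three}.

\emph{Pointers stay unpredictable.} Let $\dist(p\mid\xi)$ be the expected statistical distance between the law of $p$ given $\xi$ and the uniform law on $[a]$. Convexity and Pinsker's inequality give
\[
\dist(p\mid\xi)\le\dist(p\mid\xi,\xi')\le\dist(p\mid\xi)+\sqrt{I(p;\xi'\mid\xi)}.
\]
Let $\delta_k$ be this distance for $p_k$, given the transcript just before its announcement. With $f=f_k$ and $\xi=(\Pi^-,Z_f)$, we have
\[
\delta_k\le\dist(p_k\mid\xi,p_{k-1})+\sqrt{I_2(f)}.
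\]
For fixed $p\in[a]$, let $\phi(p,\xi)\in[0,1]$ be the distance from uniform of the law of $f(p)$ given $\xi$. Since $I(f;p_{k-1}\mid\xi)\le I_1(f)$, Pinsker's inequality gives
\begin{align*}
\dist(p_k\mid\xi,p_{k-1})&\le\sqrt{I_1(f)}+\mathbb E\,\phi(p_{k-1},\xi),\\
\mathbb E\,\phi(p_{k-1},\xi)&\le\dist(p_{k-1}\mid\xi)+\tfrac1a\textstyle\sum_p\dist(f(p)\mid\xi).
\end{align*}
Here $\dist(p_{k-1}\mid\xi)\le\delta_{k-1}+\sqrt{I_1(f)}$. The entries of $f$ are uniform and independent of each other and of $Z_f$, so $\sum_pI(f(p);\xi)\le I(f;\xi)\le I_3(f)$. Altogether,
\[
\delta_k\le\delta_{k-1}+2\sqrt{I_1(f)}+\sqrt{I_2(f)}+\sqrt{I_3(f)/a}.
\]
The starts are independent and are announced right after the initial state. By the chain rule and Pinsker's inequality, the average of $\delta_0$ over the chains is at most $\sqrt{S/Q}$. Now sum over $k$, average over the chains, and apply Cauchy--Schwarz with \eqref{eq:three}. The average of $\delta_\ell$ is at most
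\[
5\sqrt{h\ell S/Q}+\sqrt{(\rho+3)h\ell H/(aQ)}.
\]
Every guess precedes the announcement of $p_\ell$, so it is correct with probability at most $\frac12+\delta_\ell$.
\end{proof}

\subsection{Choice of the tubes}
Put $\Lambda=2^r\log n$ and $M=\lceil n^{1/(d+1)}\rceil$. We may assume that $n$ exceeds any fixed power of $\Lambda$, since otherwise the second bound of Theorem~\ref{thm:lower} follows from $S\ge1$.

A \emph{cell} is a block of $2\times\dots\times2$ voxels. A \emph{tube} is a box of $6M\times B\times\dots\times B$ cells, where $B\le w/16$ is chosen later. Its cells have local coordinates $(i_1,\dots,i_d)$ starting from $0$. Pack tubes into an array with lowest corner at the voxel $(2,0,\dots,0)$, using $\lfloor w/(24M)\rfloor$ tubes along the first axis and $\lfloor w/(4B)\rfloor$ along each other axis. For odd $i_1$, the lowest corner of the cell $(i_1,1,\dots,1)$ is a \emph{left site} if $i_1<2M$ and a \emph{right site} if $i_1>4M$. Each tube has $M$ sites of each kind.

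A method could read a straight tube in one short burst. To prevent this we move the array, with its sites, by a shear
\[
(v_1,v')\mapsto(v_1,\ v'+o+\lfloor\zeta v_1\rfloor),
\]
where $o\in\{0,\dots,2B-1\}^{d-1}$ and $\zeta\in[0,\frac14]^{d-1}$. The sheared array lies inside the grid.

\begin{lem}\label{lem:tubes}
There are $\gamma=2^{-O(r)}$, $\rho=O(r)$, $\ell=O(r^2\log n)$ and a power of two $T=O(r^2n/M^d)$, all independent of $B$, with the following property. Every list of at most $rn$ reads can be divided into $T$ consecutive windows, possibly empty, and colored $X$ or $Y$, so that for some shear at least a fraction $\gamma$ of the tubes are \emph{good}. A good tube has:
\begin{enumerate}
\item at least $\gamma M$ sites read only in $X$-windows, called its $X$-sites, and at least $\gamma M$ other sites read only in $Y$-windows, called its $Y$-sites, each read at most $\rho/2$ times;
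\item a schedule such that its $X$-sites are not read during $J_k$ for odd $k$, and its $Y$-sites are not read during $J_k$ for even $k$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose $o$, $\zeta$, a tube, a left site $u$ and a right site $v$ uniformly at random. For any fixed voxels $\bar u,\bar v$ and some integer $C_0=C_0(d)$,
\begin{equation}\label{eq:spread}
\begin{gathered}
\Pr[u=\bar u]\le C_0/n,\qquad\Pr[v=\bar v]\le C_0/n,\\
\Pr[u=\bar u,\,v=\bar v]\le C_0/(nM^d).
\end{gathered}
\end{equation}
Indeed, the first coordinate of either site is uniform on $\Omega(w)$ values. Given this coordinate and $\zeta$, its other coordinates are uniform on a box of side $\Omega(w)$. Given $u_1$, the coordinate $v_1$ is uniform on $M$ values, and $v_1-u_1\ge4M$. Given both, each remaining coordinate of $v-u$ is a function of one coordinate $\zeta_j$, and lies within $1$ of $\zeta_j(v_1-u_1)$. So it takes any given value with probability at most $2/M$.

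Call a voxel \emph{light} if it is read at most $r'=16C_0r$ times. By \eqref{eq:spread} and Markov's inequality, $u$ and $v$ are both light except with probability $1/8$. Cut the list into windows of $V=\lfloor M^d/(8C_0r)\rfloor$ reads, and pad their number to a power of two $T=2^{h-1}$, depending only on $n,r,d$. At most $rnV$ ordered pairs of voxels share a window. So $u$ and $v$ share one with probability at most $1/8$.

For each tube, list in time order the at most $2Mr'$ reads of its light sites. Cut this list into at most $R=32r'^2$ consecutive \emph{runs} of at most $\lceil M/(16r')\rceil$ reads. A light site shares a run with at most $M/16+r'\le M/8$ sites. Thus, with probability at least $1/2$, the sites $u,v$ are light and share neither a window nor a run.

Color every window and every run $X$ or $Y$, independently and uniformly. An $X$-site is a light left site whose windows and runs all have color $X$. A $Y$-site is a light right site whose windows and runs all have color $Y$. Put $\gamma=2^{-4r'-2}$. With probability at least $2\gamma$, $u$ is an $X$-site and $v$ is a $Y$-site. Fix a shear and colors for which this remains true over the choice of the tube and sites. Then at least a fraction $\gamma$ of the tubes have at least $\gamma M^2$ such pairs. This proves the first property, with $\rho=2r'$.

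In one tube, the reads switch between $X$-sites and $Y$-sites fewer than $R$ times, and never within a window. So the windows split into at most $R$ ranges, each containing reads of at most one kind. Each range is a union of at most $2h$ dyadic intervals. Inserting empty intervals to correct the parity gives a schedule with $\ell=4Rh$.
\end{proof}

\subsection{Layout of the circuit}
Fix the readout list of the method. Let $B=\lceil C_1\gamma^{-1}(\ell+1)\log n\rceil$ for a large constant $C_1$, and apply Lemma~\ref{lem:tubes}. Let $Q$ be the number of good tubes. Let $a=2^\beta$ be the largest power of two with $2a(\ell+1)\log n\le\gamma M$. Each good tube computes one chain, using the following nodes, for $0\le k\le\ell$, $1\le j\le\beta$ and $\theta\in\{0,1\}$.
\begin{itemize}
\item A \emph{gate} $(k,p,j,\theta)$ of depth $2k+1$, for each entry $p$ of $f_k$. If bit $j$ of $f_k(p)$ is $\theta$, the gate is a min node. Its inputs are then the rails $(k-1,j',\text{bit $j'$ of }p)$ for $1\le j'\le\beta$, or the supply if $k=0$. Otherwise it is a max node whose only input is the ground.
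\item A \emph{rail} $(k,j,\theta)$ of depth $2k+2$. It is a max node whose inputs are the gates $(k,p,j,\theta)$ over all $p$.
\end{itemize}
By induction, rail $(k,j,\theta)$ has value $1$ exactly when bit $j$ of $p_k$ is $\theta$. So rail $(\ell,1,1)$ carries the answer. Give each gate its own site as its marked voxel, using $X$-sites for odd $k$ and $Y$-sites for even $k$. The choice of $a$ leaves enough sites.

We describe the nodes before the shear. Cells with $i_j=0$ for some $j\ge2$ are \emph{walls} and belong to the ground. The other cells are assigned according to $(i_1,i_2,i_3)$.
\begin{itemize}
\item At level $i_3=1$, each gate occupies the row $1\le i_2<B$ at the coordinate $i_1$ of its site.
\item At level $i_3=3$, each rail occupies a track $1\le i_1<6M$ at its own odd value $i_2\ge3$. The choice of $B$ leaves enough tracks. In every tube, good or not, the track $i_2=1$, $0\le i_1<6M$ belongs to the supply.
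\item At level $i_3=2$, a gate includes the cell at its crossing with each track that it feeds, or that it would use as an input if it were a min node.
\item The box $i_1\ge1$, $i_2\ge1$, $i_3\ge5$ is the \emph{body}. It belongs to the answer rail, and is joined to its track at level $4$, at $i_1=1$.
\end{itemize}
All remaining cells belong to the ground. After the shear, voxels outside the array belong to the supply if $v_1\le1$, and to the ground otherwise.

Gates, rails and the supply are connected by construction. So is the ground. The walls are connected to each other and to the ground outside the array. At levels $1$, $2$ and $4$, every row with even $i_1$ is ground and meets a wall, and every other ground cell shares a face with such a row. A ground cell at level $3$ has a ground cell above it. At higher levels every ground cell lies in a ground row that meets a wall.

Apart from the ground and supply, distinct nodes are separated by a full cell, except for a gate and a rail joined at level $2$. The shear displaces consecutive slices by at most one voxel in each coordinate, and cells are two voxels wide. It therefore preserves connectivity and the joins, and separated nodes still do not touch.

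Orient every contact away from the ground, toward the supply, and from gate to rail. This orientation meets our requirements for every choice of the tables, so $\cb^0$ does not depend on them. Consequently, in \eqref{eq:inst} \emph{only the columns at the gate sites depend on the tables, each on a single bit}. Each bit affects two columns.

\subsection{Proof of Theorem~\ref{thm:lower}}
Apply Lemma~\ref{lem:circuit} with $\Delta=2\ell+2$, adding zero rows if $m>3$. A word length of $Cr^2\log^2n$ suffices.

Let $\mathsf v$ be the number of voxels in a body. For large $C_1$, a body fills at least nine tenths of its tube. The supply tracks fill at most a fraction $B^{-2}$ of each tube, and there are at most $Q/\gamma$ tubes. The rest of the supply has $2n/w$ voxels, which is negligible since $Q\mathsf v=\Omega(\gamma n)$. Hence $\|\chib\|^2\le2Q\mathsf v$.

Round each output voxel to the nearer of $0$ and $1$. By Lemma~\ref{lem:circuit}, the result differs from $\chib$ in at most
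\[
4\|\xb-\chib\|^2\le\|\chib\|^2/16\le Q\mathsf v/8
\]
voxels. Take the chains to be uniformly random. By averaging, there is a position in the body at which the rounded outputs give the answers with an expected error fraction of at most $1/8$.

With these guesses, the readout stage is a reader in the sense of Section~\ref{sec:pc}. By Lemma~\ref{lem:tubes} it satisfies the hypotheses of Lemma~\ref{lem:pc}, so
\[
\frac38\le5\sqrt{\frac{h\ell S}Q}+\sqrt{\frac{(\rho+3)h\ell H}{aQ}}.
\]
The quantities $h,\ell,\rho,\beta,B$ and $1/\gamma$ are all at most $\Lambda^{O(1)}$, and
\[
Q\ge\frac n{M\Lambda^{O(1)}},\qquad a\ge\frac M{\Lambda^{O(1)}},\qquad T\le\frac{n\Lambda^{O(1)}}{M^d}.
\]
The term $Q((\ell+1)\beta+h)$ in $H$ contributes only $\Lambda^{O(1)}/a$ under the second root, which is negligible. We conclude that
\[
S\ge\frac{\min\{Q,\,aQ/T\}}{\Lambda^{O(1)}}\ge\frac{\min\{n/M,\,M^d\}}{\Lambda^{O(1)}}\ge\frac{n^{d/(d+1)}}{\Lambda^{O(1)}}.
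\]

It remains to show $S\ge m/C$, for which we may assume that $m$ is large. Let $\Ab$ sample the voxels of a cube of side $\lfloor m^{1/d}\rfloor$ with weight $1/\eta$, padding with zero rows. Let $\chib$ be any $\pm1$ pattern inside the cube, with zeros on its boundary layer and outside it. Put $\bb=\Ab\chib$.

Every difference that is not contained in the cube vanishes on $\chib$, and these differences connect every outside voxel to the cube. With $\zb=\xb-\chib$, it follows that
\begin{align*}
F(\xb)-F(\chib)&\ge\|\zb\|_\infty+\sum_{v\in\text{cube}}\Big(\frac{z_v^2}{2\eta^2}-3^d|z_v|\Big)\\
&\ge\|\zb\|_\infty-9^dm\eta^2.
\end{align*}
For a suitable $\eta=2^{-O(\log n)}$, acceptable images again lie within $\|\chib\|/8$ of $\chib$. A greedy choice gives $2^{\Omega(m)}$ patterns that differ pairwise in at least a quarter of their signs, and hence are at distance at least $\|\chib\|$. They all have the same $\Ab$, so the iteration stage must leave different states for them. \hfill$\square$

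\subsection{Consequences for other problems}
PDFW applies to an arbitrary regularization transform $\Db$. Letting $d$ grow in Theorem~\ref{thm:lower} shows that, at this level of generality, its dependence on $n$ cannot be improved by a power. For every $\delta>0$ there is a family of transforms with a bounded number of difference blocks for which, in the model of Section~\ref{sec:model}, memory $O(n^{1-\delta})$ is impossible with fixed readout cost and $m=3$.

The second bound of Theorem~\ref{thm:lower} also holds for weighted denoising, where $\Ab$ is the identity and a read of voxel $v$ returns its weight $W_v$ and datum $b_v$. In place of \eqref{eq:inst}, take $(W_v,b_v)=(\eta^{-2},\chi_v+\eta^2c_v)$ at $v_0$ and $v_1$, and $(\eta^2,c_v/\eta^2)$ elsewhere. The proof of Lemma~\ref{lem:circuit} then goes through with $n$ in place of $\langle\cb,\chib\rangle^2$, and the rest of the argument is unchanged.

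\section{Conclusion}
For TV reconstruction in dimension $d\ge3$, the $O(m+n)$ memory of PDFW can be reduced to $O(m+n^{d/(d+1)})$ words, with an $O(1/k)$ rate in the number of projections. For deterministic matrix-free methods with a fixed readout cost and a data-independent reading order, it cannot be reduced by more than a further polylogarithmic factor when the word length is a large multiple of $\log^2n$. The hard instances are not tomographic, so the bound does not constrain methods that exploit a particular scanner geometry. Our argument also leaves open data-dependent reading orders, and the case $d=2$, where the crossings in our layout are not available.

\end{document}
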